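\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,fullpage,float,tikz}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}
\newtheorem*{remark}{Remark}

\newcommand{\mub}{\text{MUB}}
\newcommand{\build}{\textsc{Build}}

\title{Hierarchical Clustering: the Limits of Equal Splits\\ and of Black-Box Bisection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The revenue of a hierarchical clustering tree $T$ on $n$ points with nonnegative similarities $w_{ij}$ is $\sum_{i<j} w_{ij}(n-|T_{ij}|)$, where $T_{ij}$ is the smallest cluster containing $i$ and $j$. Alon, Azar and Vainstein (COLT 2020) showed that some split into two equal clusters earns half the optimal revenue. They deduced that a $p$-approximate \textsc{Max-Uncut Bisection}, followed by random splits, is a $\frac23p$ approximation. For $p=0.8776$ this ratio is $0.585$.

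We construct examples that show how far both results can be improved. First, the best tree over $k$ equal clusters earns a $1-\Theta(1/\sqrt k)$ fraction of the optimum in the worst case. If the cluster sizes may deviate by a factor of $1\pm\eta$, where $\eta\le\frac12$, the worst-case loss is $\Theta(1/\max\{\sqrt k,\eta k\})$. Second, we show that a $p$-approximate bisection may admit no completion with ratio above $\frac{16p}{24-p}+o(1)$, and no completion by further bisections with ratio above $\frac23p+o(1)$. Hence an algorithm that takes its first cut from a black box with ratio $0.8776$ cannot guarantee $0.608$, and one that starts with the optimal bisection cannot guarantee $0.696$, even if it clusters both halves optimally.
\end{abstract}

\section{Introduction}

A Hierarchical Clustering (HC) tree describes a data set at all resolutions at once. Its leaves are the data points, and each internal node stands for the cluster of points below it. Such trees have long been used in taxonomy and data analysis. They are usually built either bottom-up, by merging clusters, or top-down, by cutting them.

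Dasgupta \cite{Das} proposed to compare these methods by a cost function, and Moseley and Wang \cite{MW} studied its complement. The input is a graph $G=(V,E,w)$ on $n$ points with nonnegative similarity weights. The task is to find a tree $T$ that maximizes the \emph{revenue}
\[
R(T)=\sum_{\{i,j\}\in E} w_{ij}\,(n-|T_{ij}|),
\]
where $T_{ij}$ is the smallest cluster of $T$ that contains both $i$ and $j$. We write $OPT$ for the maximum.

A random tree and average linkage are both $1/3$ approximations \cite{MW}. Charikar et al.\ \cite{CCN} reached $0.336$ by semidefinite programming. Ahmadian et al.\ \cite{ACE} reached $0.4246$ by taking the first cut from an algorithm for \textsc{Max-Uncut Bisection} ($\mub$), the problem of splitting $V$ into two equal sides with as much weight as possible inside the sides. Alon, Azar and Vainstein \cite{AAV} then proved that a single bisection, with no further cuts, can earn $\frac12OPT$. It follows that a $p$-approximation for $\mub$, followed by random cuts, has ratio $\frac23p-o(1)$. The value $p=0.8776$ of \cite{ABG,WDX} gives $0.585$.

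Each of their two results invites an improvement. One could use $k$ equal clusters in place of two. The tight example of \cite{AAV}, a perfect matching, then loses about a $1/k$ fraction of its revenue, which suggests that $\frac12$ is the case $k=2$ of a bound $1-\frac1k$. One could also replace the random cuts, which ignore the input, by recursion or by a stronger algorithm. We show that the first hope fails by a polynomial factor, and that the second can raise the guarantee only slightly.\\

\noindent\textbf{Our contributions.}
\begin{itemize}
\item We determine, up to a constant factor, the worst-case loss of trees over $k$ clusters of sizes $(1\pm\eta)n/k$, for all $k\ge2$ and $0\le\eta\le\frac12$. It is a $\Theta(1/\max\{\sqrt k,\eta k\})$ fraction of $OPT$ (Theorem \ref{thm.sections}). So earning $(1-\epsilon)OPT$ takes $\Theta(1/\epsilon)$ clusters for any fixed tolerance $\eta>0$, but $\Theta(1/\epsilon^2)$ clusters of exactly equal size. The examples are sparse unweighted graphs, and they apply even if every cluster is subdivided optimally.

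\item For every $p\in(0,1]$ we give instances with a $p$-approximate bisection such that no tree starting with it earns more than $(\frac{16p}{24-p}+o(1))OPT$ (Theorem \ref{thm.barrier}). This is within a factor of $24/23$ of what random cuts already guarantee. If the later cuts are bisections too, then $\frac23p$ is exactly the right constant (Theorem \ref{thm.recursive}).
\end{itemize}

\noindent The table shows the best guarantee, as $n\to\infty$, for an algorithm whose first cut comes from a black box with ratio $p$. The lower bounds follow from \cite{AAV} and the upper bounds are proved here.

\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|c|c|c}
Later cuts & General $p$ & $p=0.8776$ & $p=1$\\ \hline
bisections & $\frac23p$ & $0.585\ldots$ & $\frac23$\\
arbitrary & $\left[\frac{16p}{24},\frac{16p}{24-p}\right]$ & $[0.585,\,0.6073]$ & $\left[\frac{16}{24},\frac{16}{23}\right]$
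\end{tabular}
\end{center}

\begin{remark}
These bounds use no complexity assumption and allow unlimited running time. They concern a method, and are not hardness results for the revenue problem. For $p<1$ they use the freedom of a black box to return any $p$-approximate solution, so a particular routine might do better. For $p=1$ the bad bisection is the unique optimum. We do not close the gap in the last row of the table.
\end{remark}

\noindent\textbf{Techniques.} For the first result we split the points into groups, each large enough to fill $\ell+\frac12$ clusters. A star inside each group holds it together, and a global star rewards trees that cut off one group at a time. A tree over equal clusters cannot follow this pattern. It must either tear an $\Omega(1/\ell)$ fraction of the points from their groups, or cut off several groups at once and lose $\Omega(\ell/k)$. The two losses meet at $\ell\approx\sqrt k$. The matching construction pays the same two prices: it coarsens an optimal tree and then rounds the sizes of the parts.

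For the second result we put a balanced complete bipartite graph on one side of the bisection. On this graph no tree does noticeably better than a random one. We then match one color class to points on the other side. A tree that keeps the matched pairs together sees this class at twice its size, so the graph becomes lopsided, and it pays to cut off pairs one at a time. Bisections gain little from the lopsidedness, and we can weight the matching so that $\mub$ does not prefer to keep it.\\

\noindent\textbf{Related work.} The closest work to our first result is by Vainstein et al.\ \cite{VCC}. They showed that a tree with $O(1/\epsilon)$ internal nodes earns $(1-19\epsilon)OPT$ when the clusters need not have equal sizes. Lemma \ref{lem.coarse} below is a variant of their coarsening in which no part is small. We know of no earlier result showing that equal sizes change the order of the loss.

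As for limits of specific algorithms, Charikar et al.\ \cite{CCN} showed that $1/3$ is tight for average linkage. Hajiaghayi and Knittel \cite{HK} showed the same for a matching-based algorithm that builds balanced trees. The matching example of \cite{AAV} limits a bisection followed by random cuts, but says nothing about better completions, since recursive bisection can solve it optimally. Recursive partitioning with a tunable imbalance was studied experimentally by Naumov et al.\ \cite{NYA}, and Knittel et al.\ \cite{KSDH} studied the rebalancing of trees under Dasgupta's cost. For unrestricted algorithms, the revenue problem is APX-hard under the Small Set Expansion hypothesis \cite{ACE}.

\section{Notation and Preliminaries}

We identify a node of an HC tree with the set of points below it. For $e=\{i,j\}$ we write $T_e=T_{ij}$, and we let $W=\sum_e w_e$. Any tree can be refined into a binary one by adding nodes. This keeps all existing nodes and does not decrease the revenue.

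\begin{definition}
Let $k$ divide $n$ and let $0\le\eta\le\frac12$. An HC tree is a \emph{$(k,\eta)$-tree} if $V$ is partitioned into $k$ of its nodes, called \emph{blocks}, each of size between $\lfloor(1-\eta)n/k\rfloor$ and $\lceil(1+\eta)n/k\rceil$. It is \emph{flat} if the only nodes strictly inside a block are leaves.
\end{definition}

\noindent The bisection trees of \cite{AAV} are the flat $(2,0)$-trees.

\begin{definition}
The \emph{uncut weight} $u(X)$ of a bisection $X$ is the weight of the edges inside its two sides. We call $X$ \emph{$p$-approximate} if $u(X)\ge p\cdot u(Y)$ for every bisection $Y$. A \emph{completion} of $X$ is an HC tree whose root has the two sides of $X$ as its children.
\end{definition}

\begin{definition}
Let $T$ be a binary tree and let $h$ be a point. The \emph{pendants} $P_1,\dots,P_r$ of $h$ are the siblings of the nodes on the path from $h$ to the root, listed from the bottom up. The \emph{height} of $P_i$, and of each of its points, is $H_i=1+|P_1|+\dots+|P_i|$.
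\end{definition}

\noindent The pendants determine the revenue of a star centered at $h$.

\begin{observation}\label{obs.star}
$\sum_{v\ne h}(n-|T_{hv}|)=\frac12\big((n-1)^2-\sum_i|P_i|^2\big)$.
\end{observation}

\noindent Indeed, $n-|T_{hv}|$ counts the points in pendants above that of $v$. Both sides therefore count the pairs of points that lie in different pendants.

We also use the symmetry behind the analysis of random trees in \cite{MW}.

\begin{observation}\label{obs.random}
Assign objects to the leaves of a fixed binary tree by a uniformly random bijection. For distinct objects $x,y,z$, the smallest node containing $x$ and $y$ misses $z$ with probability $\frac13$. In particular, $OPT\ge\frac{n-2}3W$.
\end{observation}

\section{The Revenue of $k$ Equal Clusters}

\begin{theorem}\label{thm.sections}
Let $k\ge2$ and $0\le\eta\le\frac12$, and put $\lambda=\min\{\sqrt k,1/\eta\}$, where $1/0=\infty$.
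\begin{enumerate}
\item[(a)] Every instance in which $k$ divides $n$ has a flat $(k,\eta)$-tree $T$ with
\[
R(T)\ge\Big(1-\frac{28\lambda}{k}\Big)OPT.
\]
\item[(b)] For every sufficiently large multiple $n$ of $k$ there is an unweighted graph with $n$ points and at most $2n$ edges on which every $(k,\eta)$-tree $T$, flat or not, has
\[
R(T)\le\Big(1-\frac{\lambda}{16000\,k}\Big)OPT.
\]
\end{enumerate}
\end{theorem}

\noindent Note that $\lambda/k=1/\max\{\sqrt k,\eta k\}$. We have not optimized the constants. We begin with the coarsening needed for part (a); compare \cite[Lemma 3.6]{VCC}.

\begin{lemma}\label{lem.coarse}
Let $T$ be a binary tree and let $2\le s\le n$. There is a tree $T'$ and a partition of $V$ into parts of size at least $s$ such that each part is a node of $T'$ whose children are leaves, and $|T'_e|\le|T_e|+3s$ for every edge $e$.
\end{lemma}

\begin{proof}
We define a procedure $\build(U,Z)$. Here $U$ is a node of $T$ with $|U|\ge s$, and $Z$ is a set of fewer than $s$ points outside $U$. The procedure returns a tree on $U\cup Z$. Let $U_1,U_2$ be the children of $U$, with $|U_1|\le|U_2|$.
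\begin{itemize}
\item If $|U_2|<s$, return the single part $U\cup Z$.
\item If $|U_1|\ge s$, join $\build(U_1,Z)$ and $\build(U_2,\emptyset)$ under a new root.
\item Otherwise put $Z'=Z\cup U_1$. If $|Z'|<s$, return $\build(U_2,Z')$. If $|Z'|\ge s$, join the part $Z'$ and $\build(U_2,\emptyset)$ under a new root.
\end{itemize}
Let $T'=\build(V,\emptyset)$. Every part has between $s$ and $3s$ points.

Each node $U$ of size at least $s$ is the first argument of some call, so it lies in a node of $T'$ of size less than $|U|+s$. This settles the edges with $|T_e|\ge s$. A node of size less than $s$ is never split by the procedure, so it ends up inside one part. Hence $|T'_e|\le3s$ for all other edges.
\end{proof}

\noindent\textbf{Defining the hard instance:} Assume for now that $\lambda\ge100$, and put
\[
\ell=\lfloor\lambda/100\rfloor,\qquad M=\lceil(1+\eta)n/k\rceil,\qquad g=\ell M+\lfloor M/2\rfloor .
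\]
Thus $M$ is the largest allowed block size. We have $\eta\ell\le1/100$ and $k\ge10^4\ell^2$. For large $n$ we also have $2\le M\le2n/k$, and so
\begin{equation}\label{eq.params}
\frac{\ell n}{k}\le g\le\frac32\ell M\le\frac{n}{3000\,\ell},
\qquad\qquad
kM-n\le\eta n+k\le\frac{n}{50\,\ell}.
\end{equation}
Moreover, $g$ is at distance at least $\lfloor M/2\rfloor\ge M/3$ from every multiple of $M$.

Choose a point $h$, the \emph{hub}. Divide the other points into $\lfloor(n-1)/g\rfloor$ \emph{full} groups of size $g$ and at most one smaller group. Choose a \emph{leader} in each group. Join the hub to all other points, and join each leader to the other points of its group. All edges have weight $1$, and there are at most $2n$ of them.

We compare every tree with the following tree $T^*$. Inside each group, start from the leader and add the other points one at a time. Then start from the hub and add the groups one at a time. The pendants of $h$ in $T^*$ are exactly the groups.

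Now let $T$ be any binary tree, and consider the pendants of $h$ in $T$. A point $v\neq h$ is a \emph{stray} if it is not in the same pendant as its leader. In that case let $c(v)$ be the larger of the heights of $v$ and its leader, which is the size of the smallest node containing both. A stray is \emph{far} if $c(v)\ge n/2$. Let $F$ be the number of far strays. Let $Q$ be the number of unordered pairs of points that lie in the same pendant but in different groups. The next lemma charges $T$ for both quantities.

\begin{lemma}\label{lem.charge}
$R(T^*)-R(T)\ge Q+\frac n4F-4g^2$.
\end{lemma}

\begin{proof}
Let group $j$ have $g_j$ points, of which $d_j$ are strays, and let $d=\sum_jd_j$. Counting ordered pairs inside pendants gives $\sum_i|P_i|^2\ge2Q+\sum_j(g_j-d_j)^2$. By Observation \ref{obs.star}, the hub edges contribute
\[
\frac12\Big(\sum_i|P_i|^2-\sum_jg_j^2\Big)\ge Q-gd
\]
to $R(T^*)-R(T)$.

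Next consider the edges inside group $j$. In $T^*$ the sizes $|T^*_e|$ of these edges are $2,3,\dots,g_j$. In $T$, list the edges from the leader to non-strays by increasing $|T_e|$. The corresponding nodes are nested, so their sizes are at least $2,3,\dots,g_j-d_j$. The $d_j$ missing terms are each at most $g$, and the edge to a stray $v$ has $|T_e|=c(v)$. Hence the edges inside groups contribute at least $\sum_vc(v)-gd$, where $v$ runs over the strays. Altogether,
\[
R(T^*)-R(T)\ge Q+\sum_{v\text{ stray}}\big(c(v)-2g\big).
\]
A far stray adds at least $n/2-2g\ge n/4$ to the sum. A negative term comes from a point of height less than $2g$. There are fewer than $2g$ such points, and each adds at least $-2g$.
\end{proof}

\noindent So far the blocks have played no role. We now show that they force $F$ or $Q$ to be large.

\begin{lemma}\label{lem.count}
If $T$ is a binary $(k,\eta)$-tree and $F\le\frac{n}{100\ell}$, then $Q\ge\frac{ng}{32}$.
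\end{lemma}

\begin{proof}
Call a pendant \emph{high} if its height is at least $n/2$, and \emph{low} otherwise. The low pendants hold fewer than $n/2$ points in total. A node that strictly contains a high pendant has at least $n/2>M$ points, so it is not a block. Hence every high pendant is a union of blocks.

There are at least $(n-g)/g$ full groups. We set aside four kinds of them.

\emph{The leader is in a low pendant.} Every point of such a group is in a low pendant or is a far stray. So there are at most $(n/2+F)/g$ such groups.

\emph{The leader is in a high pendant and the group has more than $g/2$ strays.} These strays are all far, so there are at most $2F/g$ such groups. Call them \emph{broken}. Call a full group \emph{solid} if it is of neither of the first two kinds.

\emph{The group is solid, and its leader's pendant contains another leader, but not that of a solid group.} The other leader belongs to a broken group or to the group that is not full. Distinct groups of this kind have distinct pendants, so there are at most $2F/g+1$ of them.

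\emph{The group is solid, and its leader's pendant contains no other leader.} Let $S$ be the group and $P$ the pendant, and let $P$ consist of $t$ blocks. Then
\[
\frac M3\le|tM-g|\le\big(tM-|P|\big)+|P\,\triangle\,S|.
\]
Sum this over all groups of this kind. The terms $tM-|P|$ count unused capacity in disjoint sets of blocks, so they add up to at most $kM-n$. Every point of $P\,\triangle\,S$ is a far stray. It is counted at most twice, once for its pendant and once for its group. By \eqref{eq.params}, the number of groups of this kind is therefore at most
\[
\frac{3(kM-n+2F)}{M}\le\frac{0.12\,n}{\ell M}\le\frac{0.18\,n}{g}.
\]

The number of remaining full groups is at least
\[
\frac{(n-g)-(n/2+F)-2F-(2F+g)-0.18\,n}{g}=\frac{0.32\,n-5F-2g}{g}\ge\frac{n}{4g}.
\]
Each of them is solid, and its leader shares a pendant with the leader of another solid group. Both groups have at least $g/2$ points in that pendant, which gives at least $g^2/4$ pairs counted by $Q$. Every pair arises from at most two groups, so $Q\ge\frac12\cdot\frac n{4g}\cdot\frac{g^2}4=\frac{ng}{32}$.
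\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.sections}]
(a) We may assume $n\ge8$, since otherwise $28\lambda/k>1$. Observation \ref{obs.random} then gives $nW\le4\,OPT$. Let $T$ be an optimal binary tree. It suffices to construct a random flat $(k,\eta)$-tree $T''$ with
\begin{equation}\label{eq.goal}
E\big[|T''_e|\big]\le|T_e|+7\lambda n/k\qquad\text{for every edge }e.
\end{equation}

Put $b=n/k$ and $q=\lceil\lambda\rceil$. As $\sqrt2\le\lambda\le\sqrt k$, we have $2\le q\le k$ and $q\le\frac32\lambda$. Apply Lemma \ref{lem.coarse} with $s=qb$, and let $n_1,n_2,\dots$ be the sizes of the parts of $T'$. Round each $n_i/b$ up or down to an integer $t_i$ so that $\sum_it_i=k$. Then $t_i\ge q$ and $|n_i-t_ib|<b$.

Suppose first that $\lambda=1/\eta$. Split part $i$ as evenly as possible into $t_i$ blocks, and make these its children. Since $|n_i/t_i-b|<b/q\le\eta b$, the result is a flat $(k,\eta)$-tree. It satisfies \eqref{eq.goal} because $3s\le4.5\lambda n/k$.

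Now suppose that $\lambda=\sqrt k$. From each part with $n_i>t_ib$, remove a uniformly random set of $n_i-t_ib$ points. Use these points to fill the other parts, so that part $i$ ends with exactly $t_ib$ points, and split it into $t_i$ blocks of size $b$. Each point moves with probability at most $1/q$, and each part grows by a factor of at most $1+1/q$. The node $T'_e$ is a union of parts. So if neither end of $e$ moves, then $|T''_e|\le|T'_e|+n/q$. In any case $|T''_e|\le n$. Hence
\[
E\big[|T''_e|\big]\le|T_e|+3s+\frac nq+\frac{2n}q
=|T_e|+3\Big(\frac q\lambda+\frac\lambda q\Big)\frac{\lambda n}{k}.
\]
This gives \eqref{eq.goal}, because $1\le q/\lambda\le\frac32$.

\medskip
(b) We may assume that $T$ is binary. If $\lambda\ge100$, take the instance defined above. Either $F>\frac n{100\ell}$, and then $\frac n4F\ge\frac{ng}{32}$ by \eqref{eq.params}, or $Q\ge\frac{ng}{32}$ by Lemma \ref{lem.count}. In both cases Lemma \ref{lem.charge} and \eqref{eq.params} give
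\[
OPT-R(T)\ge\frac{ng}{32}-4g^2\ge\frac{ng}{40}\ge\frac{\ell n^2}{40k}.
\]
The claim follows from $OPT\le2n^2$ and $\ell\ge\lambda/200$.

If $\lambda<100$, take a star with center $h$ and $n-1$ leaves. By Observation \ref{obs.star}, $OPT=\frac12((n-1)^2-(n-1))\le n^2/2$. A block has at most $3n/4+1$ points, so for large $n$ the $k-1$ blocks that miss $h$ hold at least $n/5$ points. Each of these blocks lies inside one pendant of $h$. By convexity, $\sum_i|P_i|^2\ge n^2/(25k)$. Thus, for large $n$,
\[
\frac{OPT-R(T)}{OPT}\ge\frac1{25k}-\frac1n\ge\frac1{30k}\ge\frac{\lambda}{3000k}.\qedhere
\]
\end{proof}

\begin{remark}
The proof of part (b) never uses the lower limit on the block sizes. It applies to any tree over at most $k$ clusters, each of size at most $\lceil(1+\eta)n/k\rceil$.
\end{remark}

\section{A 0.608 Barrier for Black-Box Bisection}

We turn to algorithms that take their first cut from a $\mub$ routine. Theorem 3.1 of \cite{AAV} states that, for even $n$, some bisection $Y$ has $\frac n2u(Y)\ge\frac12OPT$. A $p$-approximate bisection $X$ therefore has $u(X)\ge p\cdot OPT/n$. Complete $X$ by placing the points of each side at random on the leaves of any fixed binary tree. By Observation \ref{obs.random} the expected revenue is
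\begin{equation}\label{eq.aav}
u(X)\Big(\frac n2+\frac{n/2-2}{3}\Big)\ge\frac{2p}3\Big(1-\frac1n\Big)OPT.
\end{equation}
This is the guarantee of \cite{AAV}. The next theorem shows that the best completion may be only slightly better. In this section $p$ is fixed and $n\to\infty$.

\begin{theorem}\label{thm.barrier}
For every $p\in(0,1]$ and every $n$ divisible by $8$ there is an instance with a $p$-approximate bisection $X$ such that every completion $T$ of $X$ has
\[
R(T)\le\Big(\frac{16p}{24-p}+o(1)\Big)OPT.
\]
If $p=1$, then $X$ is the unique optimal solution of $\mub$.
\end{theorem}

\noindent\textbf{Defining the instance:} Split $V$ into sets $A,B,C,D$ of size $m=n/4$. Join each point of $A$ to each point of $B$ by an edge of weight $1/m^2$, so that these edges have total weight $1$. Add a perfect matching between $B$ and $C$ whose edges have weight $\gamma/m$ each, where
\[
\gamma=\frac1p-\frac9{16}-\frac1n.
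\]
The points of $D$ are isolated. Let $X=(A\cup B,\;C\cup D)$, so that $u(X)=1$. See Figure \ref{fig.instance}.

\begin{figure}[H]
\centering
\begin{tikzpicture}[yscale=0.6]
\foreach \i in {0,1,2,3}{
  \foreach \j in {0,1,2,3}{\draw (0,\i) -- (2,\j);}
  \draw[ultra thick] (2,\i) -- (4,\i);
}
\foreach \x in {0,2,4,6}{
  \foreach \i in {0,1,2,3}{\node[circle,draw,fill=white,inner sep=2pt] at (\x,\i) {};}
}
\node at (0,-0.9) {$A$}; \node at (2,-0.9) {$B$};
\node at (4,-0.9) {$C$}; \node at (6,-0.9) {$D$};
\draw[thick,dashed] (3,-1.2) -- (3,3.7) node[above] {$X$};
\end{tikzpicture}
\caption{The bisection $X$ keeps the bipartite graph and cuts the whole matching.}
\label{fig.instance}
\end{figure}

\begin{lemma}\label{lem.legal}
Every bisection $Y$ has $u(Y)\le1/p$. If $p=1$ and $Y\ne X$, then $u(Y)<1$.
\end{lemma}

\begin{proof}
Label the sides of $Y$ by $+1$ and $-1$. Let $a,b,c,d\in[-1,1]$ be the average labels on $A,B,C,D$, so that $a+b+c+d=0$. Put $\delta=|b-c|\in[0,2]$. The uncut weight between $A$ and $B$ is $(1+ab)/2$, and at least a $\delta/2$ fraction of the matching is cut. We claim that
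\begin{equation}\label{eq.ab}
ab\le\frac18+\frac7{16}\delta.
\end{equation}
This is clear if $ab\le0$. Otherwise we may assume $a,b>0$, by exchanging the labels. Note that $a+2b\le a+b+c+\delta\le1+\delta$. If $\delta\le1$, the AM--GM inequality gives
\[
ab\le\frac{(1+\delta)^2}8\le\frac18+\frac38\delta.
\]
If $1\le\delta\le2$, then
\[
ab\le\frac{a(1+\delta-a)}2=\frac{\delta-(1-a)(\delta-a)}{2}\le\frac\delta2\le\frac18+\frac7{16}\delta.
\]
This proves \eqref{eq.ab}, which can be rewritten as $\frac{1+ab}2\le1-\frac7{16}(1-\frac\delta2)$. Therefore
\[
u(Y)\le\frac{1+ab}2+\gamma\Big(1-\frac\delta2\Big)\le1+\Big(\frac1p-1-\frac1n\Big)\Big(1-\frac\delta2\Big)\le\frac1p.
\]
If $p=1$, then $u(Y)=1$ forces $\delta=2$ and then $ab=1$. This means that $A\cup B$ is a side of $Y$.
\end{proof}

\noindent Next we show that, after the cut $X$, no tree does noticeably better than a random one. The telescoping sum is the one behind Dasgupta's evaluation of the clique \cite{Das}.

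\begin{lemma}\label{lem.stuck}
Every completion $T$ of $X$ has $R(T)\le\frac23n$.
\end{lemma}

\begin{proof}
We may assume that $T$ is binary. The matching earns nothing. For an edge $e$ between $A$ and $B$, the number $n-|T_e|$ equals $n/2$ plus the total size of the siblings of the nodes $S\subsetneq A\cup B$ that contain $e$. The weight inside such a node is $|S\cap A|\,|S\cap B|/m^2\le|S|^2/(4m^2)$. Sum over the internal nodes of the subtree on $A\cup B$, writing $x$ and $y$ for the sizes of the two children. We get
\[
R(T)\le\frac n2+\sum\frac{x^2y+xy^2}{4m^2}
=\frac n2+\sum\frac{(x+y)^3-x^3-y^3}{12m^2}
\le\frac n2+\frac{(2m)^3}{12m^2}=\frac23n.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem.opt}
$OPT\ge\big(\frac1p-\frac1{24}\big)n-O(1)$.
\end{lemma}

\begin{proof}
Make each matched pair a node, so that the matching earns $\gamma(n-2)$. Take the $m$ points of $A$ and $m/2$ of the pairs, and place these objects at random on the leaves of a binary tree. This subtree has $2m$ points. Add the other $m/2$ pairs above it one at a time, and add $D$ last.

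Half the weight between $A$ and $B$ lies inside the random subtree. By Observation \ref{obs.random} it earns, in expectation and per unit of weight,
\[
2m+\frac{2m-3}3=\frac83m-1.
\]
The edges from $A$ to the $i$-th added pair earn $2m-2i$ per unit of weight. The average over $i=1,\dots,m/2$ is $\frac32m-1$. So the expected revenue is
\[
\frac12\Big(\frac83m+\frac32m\Big)-1+\gamma(n-2)
=\Big(\frac{25}{48}+\frac1p-\frac9{16}\Big)n-O(1)
=\Big(\frac1p-\frac1{24}\Big)n-O(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.barrier}]
By Lemma \ref{lem.legal}, $X$ is $p$-approximate, and it is the unique optimum when $p=1$. By Lemmas \ref{lem.stuck} and \ref{lem.opt}, every completion $T$ of $X$ has
\[
\frac{R(T)}{OPT}\le\frac{2/3}{1/p-1/24}+o(1)=\frac{16p}{24-p}+o(1).\qedhere
\]
\end{proof}

\noindent For $p=0.8776$ the constant is less than $0.6073$. For $p=1$ it is $\frac{16}{23}<0.696$.

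The most natural way to complete $X$ is to call the $\mub$ routine recursively. We finish by showing that this does not improve the guarantee at all, even if all later bisections are chosen to maximize the final revenue. For $0<\beta\le\frac12$, call a binary tree \emph{$\beta$-balanced} if each child of every node $S$ has at least $\lfloor\beta|S|\rfloor$ points. Recursive bisection produces $\frac12$-balanced trees.

\begin{theorem}\label{thm.recursive}
Fix $p\in(0,1]$ and $\beta\in(0,\frac12]$. For every even $n\ge4$ there is an instance with a $p$-approximate bisection $X$ such that every $\beta$-balanced completion $T$ of $X$ has
\[
R(T)\le\Big(\frac{3-2\beta}{4-2\beta}\,p+o(1)\Big)OPT.
\]
If $p=1$, then $X$ is the unique optimal solution of $\mub$. For $\beta=\frac12$ the constant is $\frac23p$, and it is tight.
\end{theorem}

\begin{proof}
Split $V$ into sets $A$ and $B$ of size $m=n/2$, and let $X=(A,B)$. Join a point $h\in A$ to the other points of $A$ by edges of weight $1/(m-1)$. Add a perfect matching between $A$ and $B$ whose edges have weight $\gamma/m$ each, where now $\gamma=\frac1p-\frac12-\frac1n$. Then $u(X)=1$.

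Let $Y$ be a bisection in which the side of $h$ contains a $\xi$ fraction of $A$, and hence a $1-\xi$ fraction of $B$. Then
\[
u(Y)\le\xi+2\gamma\min\{\xi,1-\xi\}.
\]
The right side is piecewise linear, with values $0$, $\frac1p-\frac1n$ and $1$ at $\xi=0,\frac12,1$. So $X$ is $p$-approximate, and it is the unique optimum when $p=1$.

To bound $OPT$, make each matched pair a node, start from the pair of $h$, and add the other pairs one at a time. The star earns $n/2-2$ and the matching earns $\gamma(n-2)$. Hence $OPT\ge n/p-O(1)$.

Now let $T$ be a $\beta$-balanced completion of $X$. Let $P_1,\dots,P_r$ be the pendants of $h$ in the subtree on $A$, and put $H_0=1$. Since $|P_i|>\beta H_i-1$,
\[
H_i^2-H_{i-1}^2=|P_i|\,(2H_i-|P_i|)\le\frac{2-\beta}\beta|P_i|^2+\frac2\beta|P_i|.
\]
Summing over $i$ gives $\sum_i|P_i|^2\ge\frac\beta{2-\beta}m^2-O(m)$. The matching earns nothing in $T$. So Observation \ref{obs.star}, applied to the subtree on $A$, yields
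\[
R(T)=\frac n2+\frac{(m-1)^2-\sum_i|P_i|^2}{2(m-1)}
\le\frac n2+\frac n4\Big(1-\frac\beta{2-\beta}\Big)+O(1)
=\frac{3-2\beta}{4-2\beta}\,n+O(1).
\]
This proves the bound. Tightness for $\beta=\frac12$ follows from \eqref{eq.aav}, because the fixed trees used there can be chosen $\frac12$-balanced.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ACE} S.~Ahmadian, V.~Chatziafratis, A.~Epasto, E.~Lee, M.~Mahdian, K.~Makarychev and G.~Yaroslavtsev. Bisect and conquer: hierarchical clustering via Max-Uncut Bisection. arXiv:1912.06983, 2019.

\bibitem{AAV} N.~Alon, Y.~Azar and D.~Vainstein. Hierarchical clustering: a 0.585 revenue approximation. In \emph{COLT}, 2020. arXiv:2006.01933.

\bibitem{ABG} P.~Austrin, S.~Benabbas and K.~Georgiou. Better balance by being biased: a 0.8776-approximation for Max Bisection. \emph{ACM Transactions on Algorithms}, 13(1), 2016.

\bibitem{CCN} M.~Charikar, V.~Chatziafratis and R.~Niazadeh. Hierarchical clustering better than average-linkage. In \emph{SODA}, 2019.

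\bibitem{Das} S.~Dasgupta. A cost function for similarity-based hierarchical clustering. In \emph{STOC}, 2016.

\bibitem{HK} M.~Hajiaghayi and M.~Knittel. Improved hierarchical clustering on massive datasets with broad guarantees. arXiv:2101.04818, 2021.

\bibitem{KSDH} M.~Knittel, M.~Springer, J.~Dickerson and M.~Hajiaghayi. Fair polylog-approximate low-cost hierarchical clustering. arXiv:2311.12501, 2023.

\bibitem{MW} B.~Moseley and J.~Wang. Approximation bounds for hierarchical clustering: average linkage, bisecting $k$-means, and local search. In \emph{NIPS}, 2017.

\bibitem{NYA} S.~Naumov, G.~Yaroslavtsev and D.~Avdiukhin. Objective-based hierarchical clustering of deep embedding vectors. In \emph{AAAI}, 2021. arXiv:2012.08466.

\bibitem{VCC} D.~Vainstein, V.~Chatziafratis, G.~Citovsky, A.~Rajagopalan, M.~Mahdian and Y.~Azar. Hierarchical clustering via sketches and hierarchical correlation clustering. arXiv:2101.10639, 2021.

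\bibitem{WDX} C.~Wu, D.~Du and D.~Xu. An improved semidefinite programming hierarchies rounding approximation algorithm for maximum graph bisection problems. \emph{Journal of Combinatorial Optimization}, 29(1), 2015.

\end{thebibliography}

\end{document}
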